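\documentclass[onecolumn,10pt]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\Ups}{\boldsymbol{\Upsilon}}
\newcommand{\Emin}{E_{\min}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}

\begin{document}

\title{The set of stabilizing reactive droop gains in lossless radial and ring networks of inverters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The operator of an inverter-based grid has to choose a reactive droop gain for every inverter.
Known stability criteria test these gains at a given operating point, but the operating point moves with the gains and may cease to exist.
In this work, we determine the shape of the set of gains for which a stable operating point exists, keeping the full nonlinear coupling of angles and voltages.
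We consider lossless inductive networks with a common voltage set point.
The reactive power set points are either zero, or non-positive with voltages restricted to more than half their nominal value.
First, we prove that on every radial network the stabilizing gains form a convex set when expressed through their inverses, and that lowering a gain never destroys stability.
A node-wise criterion describes the set exactly, so that tuning the inverse gains for a convex cost is a convex program.
Second, we show that this is the only restriction: for inverters divided into types with a common gain, every convex, upward closed set can be approximated by a radial network.
Third, we prove that one cycle removes all restrictions.
For any two disjoint compact sets of gain settings, there is a ring that has a stable operating point on the first set and none on the second.
In this setting, a critical droop gain thus always exists in radial grids, but need not exist in meshed ones.
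\end{abstract}

\maketitle

\section{Introduction}

Power-electronic inverters are taking over the control of frequency and voltage from synchronous machines~\cite{Milano}.
Many of them use droop control, which lowers the frequency in proportion to the active power output and the voltage in proportion to the reactive power output~\cite{Schiffer}.
The reactive droop gains $\chi_j$ are software settings.
Large values help the inverters share reactive power, but they also let the voltages sag, which weakens the lines that keep the grid synchronized.
It is therefore a basic question which gain vectors lead to a stable operating point.

B\"ottcher, Rydin Gorj\~ao, and Witthaut~\cite{Boettcher} studied this question for lossless networks.
They derived bounds on the gains at a given equilibrium, and they found numerically, in three radial test systems, that a stable equilibrium exists only below a critical gain.
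Sharper local certificates followed~\cite{Niehues,Wang}, as well as a necessary and sufficient test for a broad class of devices~\cite{Bacic}.
All of these criteria take the equilibrium as an input.
If the set points are held fixed and the gains are changed, however, the equilibrium moves and can disappear.
The criteria then do not tell us whether a critical gain exists in general, or whether a compromise between two stabilizing settings is again stabilizing.

Exact existence conditions are known for related models.
They cover radial networks with constant voltages~\cite{SP2013}, and radial networks with prescribed reactive power or voltage at each bus~\cite{DMS,SP2018}.
In particular, Dvijotham, Mallada, and Simpson-Porco~\cite{DMS} use the convexity of the load-flow equations in the squared voltages.
The conventional droop law breaks this convexity, and it multiplies the unknown voltages with the inverse gains.
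The difficulty of locating its equilibria was a reason to propose a different, quadratic controller~\cite{SP2017}.
Methods for gain design use, for instance, linearized load flow~\cite{Baker} or modified relaxations~\cite{Sekhavatmanesh}.

This article characterizes the possible shapes of the stabilizing set for lossless networks with a common voltage set point, under Assumption~(A) below.
\begin{itemize}
\item On every tree, the set of stabilizing inverse gains $(1/\chi_1,\ldots,1/\chi_N)$ is convex and upward closed, and it has an exact node-wise description (Theorem~\ref{thm:convex}).
\item For a fixed number of inverter types, every convex and upward closed set is realized approximately by some tree (Theorem~\ref{thm:tree}).
\item In the same sense, \emph{every} set is realized by some ring (Theorem~\ref{thm:ring}).
\end{itemize}
The main new tool is the voltage coordinate $-E-\ln(1-E)$.
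It makes the exact equilibrium conditions jointly convex in the voltages, the inverse gains, and the logarithms of the line flows.
This can be viewed as a nonlinear counterpart of the convexity of positive linear systems in their diagonal entries~\cite{Cohen,Dhingra}.
We combine it with the monotonicity argument of Ref.~\cite{DMS}.
The result for rings is a strong form of Braess' paradox~\cite{Braess}, and its proof borrows a density argument from the theory of neural networks~\cite{Leshno}.

Section~\ref{sec:model} introduces the model, and Sec.~\ref{sec:single} treats a single inverter.
In Sec.~\ref{sec:linear}, we reduce linear stability to a condition on the voltages.
The exact criterion and its consequences are derived in Sec.~\ref{sec:exact}.
In Sec.~\ref{sec:sharp}, we construct trees and rings with prescribed stability regions.

\section{Modeling lossless inverter networks}
\label{sec:model}

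\subsection{Inverter dynamics}

We use the model of Refs.~\cite{Schiffer,Boettcher}.
Inverter $j=1,\ldots,N$ has the complex voltage $V_j=E_je^{i\delta_j}$ with $E_j>0$, and evolves according to
\begin{equation}\label{eq:eom}
\begin{aligned}
\dot\delta_j&=\omega_j,\\
\tau_j\dot\omega_j&=-\omega_j+\omega^d-\kappa_j(P_j^{\rm el}-P_j^d),\\
\tau_j\dot E_j&=-E_j+E_j^d-\chi_j(Q_j^{\rm el}-Q_j^d).
\end{aligned}
\end{equation}
The superscript $d$ marks set points.
The time constants $\tau_j$ and the gains $\kappa_j,\chi_j$ are positive and otherwise arbitrary.
We call $a_j=1/\chi_j$ the \emph{stiffness} of inverter $j$.
Inequalities between vectors are meant entrywise.

\subsection{The network}

The network is a connected graph with line susceptances $B_{j\ell}>0$ and inductive shunts $b_j\ge0$.
It is \emph{radial} if the graph is a tree.
Writing $\delta_{j\ell}=\delta_j-\delta_\ell$ and summing over the neighbors $\ell\sim j$, we have
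\begin{equation}\label{eq:network}
P_j^{\rm el}=\sum_{\ell\sim j}f_{j\ell},\qquad
f_{j\ell}=B_{j\ell}E_jE_\ell\sin\delta_{j\ell},\qquad
Q_j^{\rm el}=b_jE_j^2+\sum_{\ell\sim j}B_{j\ell}\left(E_j^2-E_jE_\ell\cos\delta_{j\ell}\right).
\end{equation}

\subsection{Fixed points and stabilizing gains}

In an equilibrium, the voltage magnitudes are constant and all inverters run at one frequency $\bar\omega$.
This means
\begin{equation}\label{eq:fixed}
P_j^{\rm el}=P_j:=P_j^d+\frac{\omega^d-\bar\omega}{\kappa_j},\qquad
Q_j^{\rm el}=Q_j^d+a_j(E_j^d-E_j).
\end{equation}
The balance $\sum_jP_j=0$ determines $\bar\omega$, so the injections $P_j$ do not depend on the reactive gains.
On a tree, the same holds for the flows $f_{j\ell}$, each of which is the total injection on one side of its line.
We identify equilibria that differ by a global phase shift.
An equilibrium is \emph{stable} if all eigenvalues of the linearization have negative real part, apart from the simple zero eigenvalue of this shift.

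\begin{defn}
Fix a voltage floor $\Emin\in[0,1)$.
A vector $\vec a\in(0,\infty)^N$ is \emph{stabilizing} if Eq.~\eqref{eq:eom} has a stable equilibrium with $E_j>\Emin$ for all $j$.
\end{defn}

The choice $\Emin=0$ imposes no restriction on the voltages, while a choice such as $\Emin=0.9$ expresses an operating limit.
Our convexity results need the following hypothesis.

\medskip
\noindent\textbf{Assumption (A).}
\emph{All inverters have $E_j^d=1$ and $Q_j^d\le0$. If some $Q_j^d$ is negative, then $\Emin\ge1/2$.}
\medskip

The case $Q_j^d=0$ is the usual one in islanded operation~\cite{SP2017}.
A negative value describes an inductive constant-power load at the node.
In Sec.~\ref{sec:cluster}, we show that neither condition on the set points can be dropped.

\section{A single inverter on an infinite bus}
\label{sec:single}

Consider one inverter with $E^d=1$ and $Q^d=b=0$, which sends a power $0<P<B$ through a line to a bus of fixed voltage $1$.
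Stability requires $\cos\delta>0$.
Eliminating the angle from Eq.~\eqref{eq:fixed} then leaves
\begin{equation}
F(E):=BE^2-\sqrt{B^2E^2-P^2}-a(1-E)=0 .
\end{equation}
A root is stable exactly when $dF/dE>0$, by the calculation in Lemma~\ref{lem:angles} below with a single free voltage.
The function $F$ is strictly convex, and it is positive for $E\ge1$.
Hence a stable root exists if and only if $F$ is negative somewhere, that is,
\begin{equation}\label{eq:single}
\frac1\chi>\frac{BE^2-\sqrt{B^2E^2-P^2}}{1-E}\quad\text{for some }E\in(P/B,1).
\end{equation}
For $P\le B/2$, the choice $E=1/\sqrt2$ shows that every gain is stabilizing.
For $P>B/2$, the numerator is bounded away from zero and there is a finite critical gain.

The voltage in Eq.~\eqref{eq:single} is a trial value and need not belong to an equilibrium.
We will show that a criterion of this form remains exact on all trees.

\section{Linear stability analysis for general networks}
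\label{sec:linear}

\subsection{The potential}

The solutions of Eq.~\eqref{eq:fixed} are the critical points of
\begin{equation}
W=\frac12\sum_{\{j,\ell\}}B_{j\ell}|V_j-V_\ell|^2
+\sum_j\Big[\frac{b_j}{2}E_j^2+a_jE_j-(a_jE_j^d+Q_j^d)\ln E_j-P_j\delta_j\Big],
\end{equation}
where the first sum runs over the lines.
We use the following known fact (Lemma~1 of Ref.~\cite{Boettcher}, Theorem~1 of Ref.~\cite{Bacic}):
an equilibrium is stable if and only if the Hessian of $W$ is positive definite transversally to the global phase shift.

Let $\vec\xi$ and $\vec r$ be perturbations of $\vec\delta$ and $\ln\vec E$.
For a line $e=(j,\ell)$, put $K_e=B_{j\ell}E_jE_\ell$, $\theta_e=\delta_{j\ell}$, $\xi_e=\xi_j-\xi_\ell$, and $s_e=r_j+r_\ell$.
The Hessian is the quadratic form
\begin{equation}\label{eq:hess}
\mathcal H=\sum_j\Big[2\Big(b_j+\sum_{\ell\sim j}B_{j\ell}\Big)E_j^2+a_jE_j\Big]r_j^2
+\sum_eK_e\left[(\xi_e^2-s_e^2)\cos\theta_e+2\xi_es_e\sin\theta_e\right].
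\end{equation}

\subsection{Eliminating the angles}

If all lines have $\cos\theta_e>0$, the reactive part of Eq.~\eqref{eq:fixed} reads $\vec F(\vec E,\vec f)=\vec0$, where
\begin{equation}\label{eq:F}
F_j(\vec E,\vec f)=b_jE_j^2-Q_j^d+a_j(E_j-E_j^d)
+\sum_{\ell\sim j}\Big[B_{j\ell}E_j^2-\sqrt{B_{j\ell}^2E_j^2E_\ell^2-f_{j\ell}^2}\,\Big].
\end{equation}
Let $\Upsilon_{j\ell}=\partial F_j/\partial\ln E_\ell$ at fixed flows.
The matrix $\Ups$ is symmetric, and its off-diagonal entries are $-K_e/\cos\theta_e$ on the lines and zero otherwise.
We call an equilibrium \emph{regular} if all $\cos\theta_e>0$ and $\Ups\succ0$.
The next lemma is essentially contained in Refs.~\cite{DLC,Bacic}.

\begin{lemma}\label{lem:angles}
On any network, a regular equilibrium is stable.
On a tree, every stable equilibrium is regular, and $\mathcal H\ge0$ implies that all $\cos\theta_e>0$ and $\Ups\succeq0$.
\end{lemma}

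\begin{proof}
If all cosines are positive, completing the squares in Eq.~\eqref{eq:hess} gives
\begin{equation}
\mathcal H=\vec r^\top\Ups\vec r+\sum_eK_e\cos\theta_e\,(\xi_e+s_e\tan\theta_e)^2,
\end{equation}
which proves the first claim.
On a tree, the $\xi_e$ are independent variables.
If $\cos\theta_e\le0$ for some line, we fix $\vec r$ with $s_e\neq0$ and see that $\mathcal H$ is unbounded below in $\xi_e$.
Otherwise, the choice $\xi_e=-s_e\tan\theta_e$ gives $\mathcal H=\vec r^\top\Ups\vec r$.
\end{proof}

We also need three standard facts on a symmetric matrix $\Ups$ with non-positive off-diagonal entries~\cite{Berman}.
\begin{itemize}
\item[(M1)] If $\Ups\vec w>\vec0$ for some $\vec w\ge\vec0$, then $\Ups\succ0$.
\item[(M2)] If $\Ups\succ0$, then all entries of $\Ups^{-1}$ are non-negative.
\item[(M3)] If $\Ups\succeq0$ is singular, then it has a non-zero null vector $\vec z\ge\vec0$.
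\end{itemize}

\section{Exact conditions for a stable equilibrium}
\label{sec:exact}

Assumption~(A) holds throughout this section.
For given flows $\vec f$, a \emph{trial profile} is a vector $\vec E\in(\Emin,1)^N$ with $B_{j\ell}E_jE_\ell>|f_{j\ell}|$ on all lines.
In analogy with Eq.~\eqref{eq:single}, we define
\begin{equation}\label{eq:Gamma}
\Gamma_j(\vec E,\vec f)=\frac{1}{1-E_j}\Big(b_jE_j^2-Q_j^d
+\sum_{\ell\sim j}\Big[B_{j\ell}E_j^2-\sqrt{B_{j\ell}^2E_j^2E_\ell^2-f_{j\ell}^2}\,\Big]\Big).
\end{equation}
This is the stiffness that node $j$ needs to sustain the profile, since $F_j=(1-E_j)(\Gamma_j-a_j)$.
It does not depend on the gains, and it is non-decreasing in each $|f_{j\ell}|$.

\subsection{A convexifying voltage coordinate}

We introduce the increasing change of variables
\begin{equation}
y_j=h(E_j),\qquad h(E)=-E-\ln(1-E).
\end{equation}

\begin{lemma}\label{lem:convex}
Fix the set of lines with non-zero flow, and put $\varphi_e=\ln|f_e|$ on these lines.
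The pairs $(\vec y,\vec\varphi)$ for which $\vec E$ is a trial profile form a convex set, and every $\Gamma_j$ is convex on this set.
\end{lemma}

\begin{proof}
Write $u=1-E$, so that $d/dy=(u/E)\,d/dE$. Then
\begin{equation}\label{eq:derivs}
\frac{d}{dy}(-\ln E)=-\frac{u}{E^2},\qquad
\frac{d}{dy}\big({-\ln(uE)}\big)=\frac{2E-1}{E^2},\qquad
\frac{d}{dy}\frac{E^2}{u}=2+\frac Eu,\qquad
\frac{d}{dy}\frac1u=\frac1{uE}.
\end{equation}
The first three derivatives increase with $E$ on $(0,1)$, and the last one increases on $[1/2,1)$.
The four functions are therefore convex in $y$ on these ranges.
In particular, the line constraints $\varphi_e-\ln E_j-\ln E_\ell<\ln B_{j\ell}$ define a convex set.

We split
\begin{equation}
\Gamma_j=b_j\frac{E_j^2}{u_j}+\frac{|Q_j^d|}{u_j}+\sum_{\ell\sim j}B_{j\ell}(D_{j\ell}+R_{j\ell}),
\end{equation}
with
\begin{equation}
D_{j\ell}=\frac{E_jE_\ell-\sqrt{E_j^2E_\ell^2-f_{j\ell}^2/B_{j\ell}^2}}{u_j},\qquad
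R_{j\ell}=\frac{E_j(E_j-E_\ell)}{u_j}.
\end{equation}
The two nodal terms are convex by Eq.~\eqref{eq:derivs} and Assumption~(A).

The term $D_{j\ell}$ vanishes on lines without flow.
On the other lines, we use the series $1-\sqrt{1-z}=\sum_{k\ge1}c_kz^k$, whose coefficients are positive, and obtain
\begin{equation}
D_{j\ell}=\sum_{k\ge1}\frac{c_k}{B_{j\ell}^{2k}}
\exp\Big[2k\varphi_e-\ln(u_jE_j)-(2k-2)\ln E_j-(2k-1)\ln E_\ell\Big].
\end{equation}
Every exponent is convex by Eq.~\eqref{eq:derivs}, and hence so is $D_{j\ell}$.

It remains to treat $R=R_{j\ell}$.
Its first derivatives are
\begin{equation}
\frac{\partial R}{\partial y_j}=1+\frac{E_j-E_\ell}{u_jE_j},\qquad
\frac{\partial R}{\partial y_\ell}=-\frac{E_ju_\ell}{u_jE_\ell},
\end{equation}
and its second derivatives are
\begin{equation}
\frac{\partial^2R}{\partial y_j^2}=\frac{(E_j-E_\ell)^2+u_\ell E_\ell}{u_jE_j^3},\qquad
\frac{\partial^2R}{\partial y_j\partial y_\ell}=-\frac{u_\ell}{u_jE_jE_\ell},\qquad
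\frac{\partial^2R}{\partial y_\ell^2}=\frac{u_\ell E_j}{u_jE_\ell^3}.
\end{equation}
The second derivative in a direction $(p,q)$ is thus a sum of squares,
\begin{equation}
\frac{(E_j-E_\ell)^2}{u_jE_j^3}\,p^2
+\frac{u_\ell E_jE_\ell}{u_j}\Big(\frac{p}{E_j^2}-\frac{q}{E_\ell^2}\Big)^2\ge0 ,
\end{equation}
so $R$ is convex as well.
\end{proof}

\subsection{Voltage stability at prescribed flows}

We now fix $\vec a$ and $\vec f$ on an arbitrary connected graph.
A \emph{subsolution} is a vector $\vec E$ with all $E_j>\Emin$, all $B_{j\ell}E_jE_\ell>|f_{j\ell}|$, and $\vec F\le\vec0$.
It is \emph{strict} if $\vec F<\vec0$, and it is a \emph{solution} if $\vec F=\vec0$.

\begin{lemma}\label{lem:voltage}
The following statements are equivalent.
\begin{itemize}
\item[(i)] Some trial profile satisfies $\Gamma_j<a_j$ for all $j$.
\item[(ii)] There is a solution $\vec E^+$ with $\Ups\succ0$.
\end{itemize}
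If they hold, then $\vec E^+\ge\vec E$ for every subsolution $\vec E$, and $\vec E^+$ is the only solution with $\Ups\succeq0$.
\end{lemma}

\begin{proof}
Suppose first that the grid is idle, meaning that all $f_e$, $b_j$, and $Q_j^d$ vanish.
Evaluating Eq.~\eqref{eq:F} at the nodes of largest and smallest voltage shows that subsolutions obey $\vec E\le\vec1$ and that $\vec1$ is the only solution.
At this solution, $\Ups$ is a graph Laplacian plus $\mathrm{diag}(\vec a)$.
Every constant trial profile has $\Gamma_j=0$, so all claims hold.

From now on, the grid is not idle.
Then every subsolution obeys $\vec E<\vec1$.
Indeed, suppose that its largest entry is $E_j\ge1$.
All terms in Eq.~\eqref{eq:F} are then non-negative, so they all vanish.
Thus $b_j=Q_j^d=0$, the lines at $j$ carry no flow, and all neighbors have the same voltage.
Repeating the argument along the connected graph shows that the grid is idle, a contradiction.
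In particular, (i) says that a strict subsolution exists.

Let $\vec E$ be a solution and $\vec E'$ a subsolution, and put
\begin{equation}
v_\ell=\frac{1-E_\ell}{E_\ell^2}\big[h(E'_\ell)-h(E_\ell)\big].
\end{equation}
Since $\vec F(\vec E)=\vec0$, we have $\partial\Gamma_j/\partial y_\ell=(1-E_j)^{-1}\Upsilon_{j\ell}(1-E_\ell)/E_\ell^2$ at $\vec E$.
By Lemma~\ref{lem:convex}, $\Gamma_j$ lies above its tangent plane, so
\begin{equation}\label{eq:tangent}
\big(\Ups(\vec E)\,\vec v\big)_j\le(1-E_j)\big[\Gamma_j(\vec E')-a_j\big]\le0 .
\end{equation}
The last inequality is strict for all $j$ if $\vec E'$ is strict.

Assume (i), and let $\vec E'$ be a strict subsolution.
Let $\vec E^+$ maximize $\sum_jE_j$ on the compact set $\{\vec E'\le\vec E\le\vec1,\ \vec F(\vec E)\le\vec0\}$.
If some $F_j(\vec E^+)$ were negative, we could raise $E_j^+<1$ slightly, because this does not increase any other $F_\ell$.
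Hence $\vec E^+$ is a solution.
Equation~\eqref{eq:tangent} with $\vec E=\vec E^+$ gives $\Ups(-\vec v)>\vec0$ with $-\vec v\ge\vec0$, and (M1) yields (ii).

Assume (ii), and put $\vec r=\Ups^{-1}\vec1$.
The voltages $E_j^+e^{-tr_j}$ give $\vec F=-t\vec1+\mathcal O(t^2)$, so they form a strict subsolution for small $t>0$.
This proves (i).

At any solution with $\Ups\succ0$, Eq.~\eqref{eq:tangent} and (M2) give $\vec v\le\vec0$.
Such a solution therefore dominates all subsolutions, and there can be only one.
Finally, suppose that (i) holds and that some solution has a singular $\Ups\succeq0$.
Taking $\vec E'$ strict and $\vec z$ as in (M3) gives $0=\vec z^\top\Ups\vec v<0$, which is impossible.
\end{proof}

By uniqueness and the implicit function theorem, $\vec E^+$ depends smoothly on $(\vec a,\vec f)$ wherever it exists.

\subsection{Coupled stability in radial networks}

\begin{thm}\label{thm:convex}
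Consider a radial network that satisfies Assumption~(A), and let $\vec f$ be the flows determined by its injections.
\begin{itemize}
\item[I.] The gains are stabilizing if and only if some trial profile satisfies
\begin{equation}\label{eq:criterion}
\frac1{\chi_j}>\Gamma_j(\vec E,\vec f)\qquad\text{for all }j=1,\ldots,N.
\end{equation}
The stable equilibrium above the voltage floor is then unique.
\item[II.] The set of stabilizing vectors $\vec a=(1/\chi_1,\ldots,1/\chi_N)$ is open, convex, and upward closed.
\item[III.] More generally, let $\vec a$ be stabilizing for the flows $\vec f$, let $\vec a'$ be stabilizing for the flows $\vec f'$, and let $0<t<1$.
Then $\vec a''$ is stabilizing for $\vec f''$ whenever
\begin{equation}
\vec a''\ge(1-t)\vec a+t\vec a'\qquad\text{and}\qquad|f''_e|\le|f_e|^{1-t}|f'_e|^{t}\quad\text{on all lines}.
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
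By Lemma~\ref{lem:angles}, a stable equilibrium above the floor yields a solution with $\Ups\succ0$.
Conversely, such a solution yields exactly one stable equilibrium, because on a tree the line angles $\theta_e=\arcsin(f_e/K_e)$ can be assigned independently.
Part~I now follows from Lemma~\ref{lem:voltage}.

For part~III, choose trial profiles that satisfy Eq.~\eqref{eq:criterion} for $(\vec a,\vec f)$ and $(\vec a',\vec f')$, with coordinates $\vec y$ and $\vec y'$.
On every line where one of the two flows vanishes, we may set the other to zero as well, since this does not increase any $\Gamma_j$.
By Lemma~\ref{lem:convex}, the profile with coordinates $(1-t)\vec y+t\vec y'$ is a trial profile for the flows $|f_e|^{1-t}|f'_e|^t$, and it obeys $\Gamma_j<(1-t)a_j+ta_j'$.
Smaller flows and larger stiffnesses preserve these inequalities, so part~I applies.

Taking $\vec f=\vec f'=\vec f''$ gives convexity and upward closedness in part~II.
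The set is open because Eq.~\eqref{eq:criterion} is strict.
\end{proof}

The theorem places no restriction on the size of the tree, the line susceptances, or the active power loading.
It holds all the way to the boundary at which the stable equilibrium is lost.
Its first consequence is that a critical gain exists.

\begin{corr}\label{cor:critical}
In the setting of Theorem~\ref{thm:convex}, let $\chi_j=\chi w_j$ with fixed weights $w_j>0$.
The gains are stabilizing exactly for $0<\chi<\chi_c$, where $\chi_c\in[0,\infty]$ is given by
\begin{equation}
\frac1{\chi_c}=\max\Big\{0,\ \inf_{\vec E}\max_jw_j\Gamma_j(\vec E,\vec f)\Big\}.
\end{equation}
The infimum runs over all trial profiles and is a convex minimization in $\vec y$.
We have $\chi_c>0$ if and only if $|f_{j\ell}|<B_{j\ell}$ on all lines.
\end{corr}

\begin{proof}
The formula restates Eq.~\eqref{eq:criterion}, and convexity follows from Lemma~\ref{lem:convex}.
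Trial profiles exist exactly when all $|f_{j\ell}|<B_{j\ell}$.
\end{proof}

The last condition is the constant-voltage criterion of Ref.~\cite{SP2013}, which is recovered for $\chi\to0$.
In practice, one set of gains has to serve many load situations and switching states.

\begin{corr}\label{cor:design}
Let $s=1,\ldots,n$ label radial scenarios for the same inverters, each satisfying Assumption~(A), and let $J$ be a convex function.
Minimizing $J(\vec a)$ over the vectors that are stabilizing in all scenarios is equivalent to the convex program
\begin{equation}
\inf_{\vec a>\vec0,\ \vec y^{(1)},\ldots,\vec y^{(n)}}J(\vec a)
\qquad\text{subject to}\qquad
\Gamma_j^{(s)}(\vec y^{(s)})<a_j\quad\text{for all }j,s,
\end{equation}
where $\vec y^{(s)}$ ranges over the trial profiles of scenario $s$.
\end{corr}

\begin{proof}
Apply part~I of Theorem~\ref{thm:convex} and Lemma~\ref{lem:convex} to each scenario.
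\end{proof}

Possible objectives are the total stiffness $\sum_ja_j$, or $\max_ja_j$ if the smallest gain is to be as large as possible.
Each constraint involves only one node and its neighbors.
Together, the constraints enforce existence, stability, and the voltage floor, and they exclude no admissible choice of gains.

\subsection{A criterion for meshed networks}

In a meshed network, the flows depend on the gains.
The convex criterion still gives a guarantee if it is evaluated at the line ratings.

\begin{corr}\label{cor:mesh}
Consider any connected network that satisfies Assumption~(A), with line ratings $\bar f_e>0$.
Suppose that Eq.~\eqref{eq:criterion} holds for some trial profile with $\vec f=\bar{\vec f}$.
Let the balanced injections follow a continuous path that starts at $\vec P=\vec0$.
Then there is a continuous branch of stable equilibria above the voltage floor, which starts with zero flows and persists along the path at least until some flow reaches its rating.
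\end{corr}

\begin{proof}
The same profile satisfies Eq.~\eqref{eq:criterion} for all flows with $|f_e|\le\bar f_e$.
By Lemma~\ref{lem:voltage}, $\vec E^+(\vec f)$ exists and is continuous on this box.
Let $\mathcal C$ be the set of regular equilibria above the floor, for any injections, whose flows lie in the box.
These are exactly the states with $\vec E=\vec E^+(\vec f)$ and $\theta_e=\arcsin(f_e/K_e)$ modulo $2\pi$ for some $\vec f$ in the box, so $\mathcal C$ is compact.
The Hessian is transversally invertible on $\mathcal C$.
The implicit function theorem therefore continues every point of $\mathcal C$ under changes of the injections of a uniform size.
The continuation is regular and above the floor, so it stays in $\mathcal C$ as long as the ratings hold.
Starting from $\vec\delta=\vec0$ and $\vec E^+(\vec0)$, we repeat this step along the path.
Stability follows from Lemma~\ref{lem:angles}.
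\end{proof}

\section{Testing the sharpness of the convexity theorem}
\label{sec:sharp}

We now ask which stability regions actually occur.
To compare networks of different size, we let each inverter belong to one of $d$ types, and we give all inverters of a type the same gain.
A \emph{setting} is a vector $\vec a\in(0,\infty)^d$ of stiffnesses.
The case $d=1$ is the scan over a common gain carried out in Ref.~\cite{Boettcher}.
In this section, there are no shunts and $\Emin=0$.
From Sec.~\ref{sec:trees} on, we also take $E_j^d=1$ and $Q_j^d=0$.

\subsection{Strongly coupled clusters}
\label{sec:cluster}

A \emph{cluster} is a path of at least two inverters whose lines all have susceptance $1/\varepsilon$.
The first two nodes inject $\pm\sqrt{\beta/\varepsilon}$ with opposite signs, where $\beta>0$, and the other nodes inject nothing.
Only the first line carries a flow.
We allow any set points with $E_j^d>0$ and $Q_j^d\ge0$, and we sum over the nodes to define
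\begin{equation}
A=\sum_ja_j,\qquad C=\sum_j(a_jE_j^d+Q_j^d).
\end{equation}

\begin{lemma}\label{lem:cluster}
If $4C^3<27\beta A^2$, the cluster has no equilibrium for small $\varepsilon$.
If $4C^3>27\beta A^2$, it has a stable equilibrium for small $\varepsilon$, and as $\varepsilon\to0$ all its voltages tend to the largest root $x_0$ of $x^2(C-Ax)=\beta$.
Both statements hold uniformly on compact sets of stiffnesses that satisfy the respective inequality.
\end{lemma}

\begin{proof}
The maximum of $x^2(C-Ax)$ over $x>0$ is $4C^3/(27A^2)$.
Summing the reactive equations at an equilibrium gives
\begin{equation}
C-\sum_ja_jE_j=\frac1\varepsilon\sum_{\{j,\ell\}}|V_j-V_\ell|^2\ge\frac{\beta}{E_1^2},
\end{equation}
because $|V_1-V_2|\ge E_2|\sin\delta_{12}|=\sqrt{\beta\varepsilon}/E_1$.
This relation shows that the voltages are bounded and differ by $\mathcal O(\sqrt\varepsilon)$.
Hence $\beta\le E_1^2(C-AE_1)+\mathcal O(\sqrt\varepsilon)$, which proves the first claim.

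For the second claim, write $\vec E=x\vec1+\varepsilon\vec w$ with $\vec w\perp\vec1$.
Put $\beta_e=\beta$ on the first line and $\beta_e=0$ on the others.
The line term in Eq.~\eqref{eq:F} becomes
\begin{equation}\label{eq:lineterm}
E_j(w_j-w_\ell)+\frac{\beta_e}{E_jE_\ell+\sqrt{E_j^2E_\ell^2-\varepsilon\beta_e}},
\end{equation}
which is smooth at $\varepsilon=0$.
There, $\vec F=x\vec L\vec w+\vec G(x)$, where $\vec L$ is the unweighted Laplacian of the path and
\begin{equation}
\psi(x):=\sum_jG_j(x)=\frac{\beta}{x^2}-C+Ax .
\end{equation}
We have $\psi(x_0)=0$ and $\psi'(x_0)>0$, and $\vec L$ is invertible on $\vec1^\perp$.
The system at $\varepsilon=0$ thus has a non-degenerate zero $(x_0,\vec w_0)$, which depends continuously on the stiffnesses.
It continues to small $\varepsilon$, uniformly on compact sets.

Along this branch, $\Ups=\varepsilon^{-1}x^2\vec L+\mathcal O(1)$.
The number $\vec1^\top\Ups\vec1$ is the derivative of $\sum_jF_j$ under a common scaling of $x$ and $\vec w$, so it tends to $x_0\psi'(x_0)>0$ by Eq.~\eqref{eq:lineterm}.
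The block of $\Ups$ on $\vec1^\perp$ is positive definite with an inverse of order $\varepsilon$, and the mixed block is bounded.
The Schur complement is therefore positive for small $\varepsilon$.
Hence $\Ups\succ0$, and Lemma~\ref{lem:angles} gives stability.
\end{proof}

The lemma shows why Assumption~(A) restricts the set points.
For two inverters with $Q_j^d=0$ and $E_1^d\ne E_2^d$, the map $(a_1,a_2)\mapsto(A,C)$ is linear and invertible.
Its image is an open cone crossed by the strictly concave curve $C=(27\beta/4)^{1/3}A^{2/3}$.
We can thus find two points above the curve whose midpoint lies below it, and convexity fails for small $\varepsilon$.

If instead $E_j^d=1$ and $0<Q:=\sum_jQ_j^d<\beta$, then $4(A+Q)^3>27\beta A^2$ holds for small and for large $A$, but is reversed at $A=2Q$.
Again the stabilizing set is not convex.
The reason is that a large gain now raises the no-load voltage $E_j^d+\chi_jQ_j^d$.

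\subsection{Trees realize all convex, upward closed sets}
\label{sec:trees}

A \emph{chain} is obtained by joining finitely many clusters end to end with lines of susceptance $\eta$.
The joining lines carry no flow, as each cluster is balanced.

We will use that every equilibrium of a network with $E_j^d=1$ and $Q_j^d=b_j=0$ obeys
\begin{equation}\label{eq:apriori}
\frac{a_j}{a_j+2\sum_{\ell\sim j}B_{j\ell}}\le E_j\le1 .
\end{equation}
The upper bound holds because $Q_j^{\rm el}\ge0$ at the node of largest voltage.
The lower bound then follows from $a_j(1-E_j)=Q_j^{\rm el}\le2E_j\sum_{\ell\sim j}B_{j\ell}$.

\begin{lemma}\label{lem:chain}
Fix the clusters of a chain and a compact set $\mathcal K$ of settings.
\begin{itemize}
\item[(a)] If every cluster has a stable equilibrium for all $\vec a\in\mathcal K$, then so does the chain for small $\eta$.
The joining lines have angle zero, and as $\eta\to0$ the voltages and the other line angles tend to those of the isolated clusters, uniformly on $\mathcal K$.
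\item[(b)] If for each $\vec a\in\mathcal K$ some cluster has no equilibrium, then for small $\eta$ the chain has no equilibrium for any $\vec a\in\mathcal K$.
\end{itemize}
\end{lemma}

\begin{proof}
A joining line adds $\eta E_j(E_j-E_\ell)$ to $F_j$.
At $\eta=0$, the stable equilibria of the clusters form a continuous family of zeros of $\vec F$ over $\mathcal K$, with $\Ups\succ0$.
The implicit function theorem and Lemma~\ref{lem:angles} give (a).
If (b) failed, there would be equilibria for a sequence $\eta\to0$, with settings in $\mathcal K$.
By Eq.~\eqref{eq:apriori}, a subsequence would converge to an equilibrium of every isolated cluster at some setting in $\mathcal K$.
\end{proof}

\begin{thm}\label{thm:tree}
Let $\mathcal S,\mathcal T\subset(0,\infty)^d$ be non-empty and compact.
The following statements are equivalent.
\begin{itemize}
\item[(i)] There is a radial network with $E_j^d=1$ and $Q_j^d=0$ for which every setting in $\mathcal S$ is stabilizing and no setting in $\mathcal T$ is.
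\item[(ii)] The set $\mathcal T$ does not meet $\operatorname{conv}(\mathcal S)+[0,\infty)^d$.
\end{itemize}
\end{thm}

\begin{proof}
Theorem~\ref{thm:convex} shows that (i) implies (ii).

Assume (ii).
The set $\operatorname{conv}(\mathcal S)+[0,\infty)^d$ is closed, convex, and upward closed.
For each $\vec a^0\in\mathcal T$, there are thus $\vec n\ge\vec0$ and $c>0$ with
\begin{equation}
\vec n\cdot\vec a^0<c<\min_{\vec a\in\mathcal S}\vec n\cdot\vec a .
\end{equation}
After a small perturbation and a rescaling, the entries of $\vec n$ are integers larger than one.
By compactness, $\mathcal T$ is a finite union of compact sets $\mathcal T_k$, each with a pair $(\vec n_k,c_k)$ such that $\vec n_k\cdot\vec a<c_k$ on $\mathcal T_k$ and $\vec n_k\cdot\vec a>c_k$ on $\mathcal S$.

For each $k$, take a cluster with $\beta=4c_k/27$ whose numbers of inverters per type are the entries of $\vec n_k$.
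It has $C=A=\vec n_k\cdot\vec a$.
By Lemma~\ref{lem:cluster}, for small $\varepsilon$ it has a stable equilibrium on $\mathcal S$ and no equilibrium on $\mathcal T_k$.
By Lemma~\ref{lem:chain}, a chain of these clusters with small $\eta$ satisfies (i).
\end{proof}

\subsection{Rings realize all sets}

\begin{thm}\label{thm:ring}
Let $\mathcal S,\mathcal T\subset(0,\infty)^d$ be any disjoint non-empty compact sets, and let $\gamma>0$.
There is a network whose graph is a single cycle, with $E_j^d=1$ and $Q_j^d=0$, such that the following holds.
\begin{itemize}
\item[I.] For every setting in $\mathcal S$, there is a stable equilibrium with all voltages in $(1-\gamma,1]$ and all line angles in $(-\gamma,\gamma)$.
\item[II.] For every setting in $\mathcal T$, there is no stable equilibrium at all.
\end{itemize}
\end{thm}

The idea is to build a chain whose end-to-end phase difference is a prescribed function of the gains.
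We then close it through a small consumer, which cannot be supplied when the two ends are in phase opposition.

\begin{proof}
Put $\mathcal K=\mathcal S\cup\mathcal T$ and $\sigma=\min\{\gamma/6,1/10\}$.

\emph{Step 1: A dense family of functions.}
For $0\le t<4/27$, let $x(t)$ be the largest root of $x^2(1-x)=t$, and put $g(t)=x(t)^{-2}$.
The function $u=1-x$ solves $u=t(1-u)^{-2}$, so $g=u/t$.
Near $t=0$, Lagrange inversion gives
\begin{equation}
g(t)=\sum_{k\ge0}\frac1{k+1}\binom{3k+1}{k}t^k ,
\end{equation}
and no coefficient vanishes.
Fix $t_0\in(0,4/27)$ with $x(t_0)>1-\sigma$.
We call a pair $(\vec n,\beta)$ \emph{allowed} if the entries of $\vec n$ are integers larger than one and $0<\beta\le t_0\,\vec n\cdot\vec a$ on $\mathcal K$.

Let $\mathcal V$ be the closed linear span, in the space of continuous functions on $\mathcal K$, of the functions $g(\beta/(\vec n\cdot\vec a))$ for all allowed pairs.
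Following the argument of Ref.~\cite{Leshno}, we show that $\mathcal V$ is the whole space.
For fixed $\vec n$, we have $(\vec n\cdot\vec a)^{-k}\in\mathcal V$ for all $k\ge0$ by induction: subtract the terms of order less than $k$ from the series, divide by $\beta^k$, and let $\beta\to0$.
By the Weierstrass theorem, $\mathcal V$ then contains $e^{-\vec n\cdot\vec a}$.
These exponentials span an algebra that separates points and vanishes nowhere, so the Stone--Weierstrass theorem proves the claim.

\emph{Step 2: A chain with a prescribed phase difference.}
The function $\phi$ that equals $0$ on $\mathcal S$ and $\pi$ on $\mathcal T$ is continuous on $\mathcal K$.
Choose finitely many allowed pairs and non-zero real numbers $\alpha_k$ with
\begin{equation}
\Big|\sum_k\alpha_k\,g\Big(\frac{\beta_k}{\vec n_k\cdot\vec a}\Big)-\phi(\vec a)\Big|<\frac\sigma2\qquad\text{on }\mathcal K .
\end{equation}
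For each $k$, take $m$ copies of the cluster with composition $\vec n_k$, parameter $\beta_k$, and $\varepsilon=\alpha_k^2/(m^2\beta_k)$.
We give the flow on its first line the sign of $\alpha_k$.
By Lemma~\ref{lem:cluster}, for large $m$ each copy has a stable equilibrium throughout $\mathcal K$.
Its first line has $\sin\delta_{12}=\alpha_k/(mE_1E_2)$, and its other lines have angle zero.
As $m\to\infty$, the voltages tend to $x(\beta_k/(\vec n_k\cdot\vec a))$, and the sum of the angles of the $m$ copies tends to $\alpha_kg(\beta_k/(\vec n_k\cdot\vec a))$, uniformly on $\mathcal K$.

We fix a large $m$, join all clusters into a chain with nodes $1,\ldots,N$, and then fix a small $\eta$.
By Lemma~\ref{lem:chain}(a), the chain has a stable equilibrium for every $\vec a\in\mathcal K$, with all $E_j>1-\sigma$, all $|\theta_e|<\sigma$, and $|\delta_1-\delta_N-\phi(\vec a)|<\sigma$.
The sum $Z=V_1+V_N$ of the two end voltages therefore satisfies
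\begin{equation}\label{eq:Z}
|Z|>1\quad\text{on }\mathcal S,\qquad|Z|<3\sigma\quad\text{on }\mathcal T .
\end{equation}
By Lemmas~\ref{lem:angles} and~\ref{lem:voltage}, this is the only equilibrium of the chain whose Hessian is positive semi-definite.

\emph{Step 3: Closing the ring.}
Add an inverter $0$ of any type, and connect it to nodes $1$ and $N$ by lines of susceptance $\zeta$.
Set $P_0=-4\sigma\zeta$, and raise $P_1$ by $4\sigma\zeta$.
After division by $\zeta$, the active power balance of the new node reads
\begin{equation}\label{eq:probe}
E_0\,|Z|\sin(\arg Z-\delta_0)=4\sigma .
\end{equation}
We show that the ring has both properties when $\zeta$ is small.

\emph{Step 4: No stable equilibrium on $\mathcal T$.}
Suppose that stable equilibria exist for a sequence $\zeta\to0$, with settings in $\mathcal T$.
By Eq.~\eqref{eq:apriori}, we may pass to a subsequence along which the settings and the states converge.
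On the nodes $1,\ldots,N$, the limit is an equilibrium of the chain for a setting in $\mathcal T$.
Its Hessian is a limit of principal submatrices of positive semi-definite matrices, so it is positive semi-definite.
The limit is thus the equilibrium of Step~2, and it has $|Z|<3\sigma$.
But Eq.~\eqref{eq:probe} and $E_0\le1$ give $|Z|\ge4\sigma$ along the whole sequence.
This contradiction proves~II.

\emph{Step 5: A stable equilibrium on $\mathcal S$.}
We fix $\delta_1=0$, omit the redundant active power equation of node $1$, and use Eq.~\eqref{eq:probe} for node $0$.
At $\zeta=0$, this system is solved by the stable equilibrium of the chain together with
\begin{equation}
E_0=1,\qquad\delta_0=\arg Z-\arcsin(4\sigma/|Z|).
\end{equation}
By Eq.~\eqref{eq:Z}, the argument of the arcsine is below $2/5$.
The Jacobian is block triangular with invertible diagonal blocks.
The solution therefore continues to small $\zeta>0$, uniformly on $\mathcal S$.

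Consider the Hessian on this branch.
The block of all variables other than $\delta_0$ tends to a positive definite matrix, which consists of the Hessian of the chain and the stiffness of node $0$.
The diagonal entry for $\delta_0$ equals $\zeta E_0|Z|\cos(\arg Z-\delta_0)\ge\zeta/2$, and the other entries in its row are $\mathcal O(\zeta)$.
The Schur complement is at least $\zeta/2-\mathcal O(\zeta^2)$, so the equilibrium is stable.

Finally, $\arg Z$ lies between $\delta_1$ and $\delta_N$.
At $\zeta=0$, the angles on the two new lines are thus smaller in modulus than $\sigma+\arcsin(4\sigma)<6\sigma\le\gamma$.
These bounds and those of Step~2 persist for small $\zeta$, which proves~I.
\end{proof}

For identical inverters ($d=1$), the theorem gives rings in which stability is lost and regained any prescribed number of times as the common gain grows.
It also gives rings that operate stably, close to nominal voltage and with small line angles, and that lose every stable equilibrium when all gains are \emph{lowered}.

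\section{Conclusion and Discussion}

We have described the reactive droop gains for which a lossless inverter network with a common voltage set point has a stable equilibrium.
On trees, and under Assumption~(A), the inverse gains form a convex, upward closed set.
The node-wise criterion of Eq.~\eqref{eq:criterion} describes it exactly and requires no knowledge of the equilibrium.
This turns the computation of the critical gain, and tuning for any convex cost in the inverse gains, into convex programs.
By Theorem~\ref{thm:tree}, convexity and monotonicity are, up to approximation, the only constraints on the shape of the set.
By Theorem~\ref{thm:ring}, a single cycle leaves no such constraint.

The rule that smaller reactive gains are safer is correct at a fixed operating point, where a larger stiffness only adds a positive diagonal term to Eq.~\eqref{eq:hess}.
Our results show how far it extends when the operating point is free to move.
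It remains true in radial grids, where the gains cannot reroute active power.
In meshed grids it can fail, although Corollary~\ref{cor:mesh} still provides a convex set of gains for which the operating branch stays stable until a line reaches its rating.

The results have several limits.
Convexity can fail for unequal voltage set points and for positive reactive set points.
In particular, Theorem~\ref{thm:convex} does not cover scans of the gain at a fixed $Q^d>0$, as used in the numerical examples of Ref.~\cite{Boettcher}.
We do not know whether the floor $1/2$ is needed for constant-power loads.
The networks of Sec.~\ref{sec:sharp} can be large and have very different line susceptances, so they rule out general theorems but do not describe typical grids.
It remains open which meshed networks retain convexity, and whether an analogue holds with ohmic losses, where stability is no longer decided by a potential.

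\begin{thebibliography}{99}

\bibitem{Milano}
F.~Milano, F.~D\"orfler, G.~Hug, D.~J.~Hill, and G.~Verbi\v{c},
Foundations and challenges of low-inertia systems,
in \emph{Power Systems Computation Conference} (2018).

\bibitem{Schiffer}
J.~Schiffer, R.~Ortega, A.~Astolfi, J.~Raisch, and T.~Sezi,
Conditions for stability of droop-controlled inverter-based microgrids,
Automatica \textbf{50}, 2457 (2014).

\bibitem{Boettcher}
P.~C.~B\"ottcher, L.~Rydin Gorj\~ao, and D.~Witthaut,
Stability bounds of droop-controlled inverters in power grid networks,
arXiv:2303.17032 (2023).

\bibitem{Niehues}
J.~Niehues, R.~Delabays, A.~B\"uttner, and F.~Hellmann,
Small-signal stability of power systems with voltage droop,
arXiv:2411.10832 (2024).

\bibitem{Wang}
Z.~Wang, S.~Chatterjee, S.~Geng, R.~Pates, and E.~Mallada,
Decentralized stability certificates in IBR-dominated grids: The role of the network state,
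arXiv:2607.01643 (2026).

\bibitem{Bacic}
I.~Ba\v{c}i\'c, J.~Niehues, P.~C.~B\"ottcher, C.~Dieball, L.~Rydin Gorj\~ao, A.~Benigni, F.~Hellmann, and D.~Witthaut,
A graph-theoretic view on the small-signal stability of inverter-based power grids,
arXiv:2607.08260 (2026).

\bibitem{SP2013}
J.~W.~Simpson-Porco, F.~D\"orfler, and F.~Bullo,
Synchronization and power sharing for droop-controlled inverters in islanded microgrids,
Automatica \textbf{49}, 2603 (2013).

\bibitem{DMS}
K.~Dvijotham, E.~Mallada, and J.~W.~Simpson-Porco,
High-voltage solution in radial power networks: Existence, properties, and equivalent algorithms,
IEEE Control Syst. Lett. \textbf{1}, 322 (2017).

\bibitem{SP2018}
J.~W.~Simpson-Porco,
A theory of solvability for lossless power flow equations -- Part II: Conditions for radial networks,
arXiv:1701.02047 (2017).

\bibitem{SP2017}
J.~W.~Simpson-Porco, F.~D\"orfler, and F.~Bullo,
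Voltage stabilization in microgrids via quadratic droop control,
IEEE Trans. Autom. Control \textbf{62}, 1239 (2017).

\bibitem{Baker}
K.~Baker, A.~Bernstein, E.~Dall'Anese, and C.~Zhao,
Network-cognizant voltage droop control for distribution grids,
arXiv:1702.02969 (2017).

\bibitem{Sekhavatmanesh}
H.~Sekhavatmanesh, G.~Ferrari-Trecate, and S.~Mastellone,
Optimal adaptive droop design via a modified relaxation of the OPF,
arXiv:2203.09190 (2022).

\bibitem{Cohen}
J.~E.~Cohen,
Convexity of the dominant eigenvalue of an essentially nonnegative matrix,
Proc. Amer. Math. Soc. \textbf{81}, 657 (1981).

\bibitem{Dhingra}
N.~K.~Dhingra, M.~Colombino, and M.~R.~Jovanovi\'c,
Structured decentralized control of positive systems with applications to combination drug therapy and leader selection in directed networks,
IEEE Trans. Control Netw. Syst. \textbf{6}, 352 (2019).

\bibitem{Braess}
D.~Witthaut and M.~Timme,
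Braess's paradox in oscillator networks, desynchronization and power outage,
New J. Phys. \textbf{14}, 083036 (2012).

\bibitem{Leshno}
M.~Leshno, V.~Ya.~Lin, A.~Pinkus, and S.~Schocken,
Multilayer feedforward networks with a nonpolynomial activation function can approximate any function,
Neural Networks \textbf{6}, 861 (1993).

\bibitem{DLC}
K.~Dvijotham, S.~Low, and M.~Chertkov,
Convexity of energy-like functions: Theoretical results and applications to power system operations,
arXiv:1501.04052 (2015).

\bibitem{Berman}
A.~Berman and R.~J.~Plemmons,
\emph{Nonnegative Matrices in the Mathematical Sciences}
(SIAM, Philadelphia, 1994), Chaps.~2 and~6.

\end{thebibliography}

\end{document}
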